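# Weighted data selection for least squares: the optimal order and the sharp constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how much accuracy is lost when a $d$-dimensional least squares problem is trained on only $d+k$ convexly weighted examples. This is the range of budgets left open by Hanneke, Moran, Shlimovich and Yehudayoff. By majorizing the loss with an affine function built from positive dependencies among the gradients, we show that the worst-case risk ratio lies between $\frac12+\frac d{4k}$ and $1+\lfloor \frac d{k+1}\rfloor$ for all $d,k\ge1$. We then identify the leading constant: the ratio is $(\frac14+o(1))\,d/k$ as $d/k\to\infty$, uniformly in $k$. This proves the asymptotic form of a conjecture of Zhang. To do so, we show that for every dataset, either many examples can be interpolated cheaply, or, after interpolating some of them, the remaining features cluster along about as many lines as there are dimensions.

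## 1 Introduction

We study how well a least squares predictor can be trained on a small weighted subset of a dataset. Given $(x_1,y_1),\dots,(x_N,y_N)\in\mathbb R^d\times\mathbb R$, let $L(w):=\sum_i(y_i-\langle x_i,w\rangle)^2$ and $L^*:=\min L$. A selector sees the whole dataset and chooses a probability vector $\lambda$ with at most $n$ nonzero entries. The learner returns $w_\lambda$, the minimum-norm minimizer of $\sum_i\lambda_i(y_i-\langle x_i,w\rangle)^2$. The *risk ratio* $F(d,n)$ is the smallest constant such that

$$
\inf_{|\operatorname{supp}\lambda|\le n}L(w_\lambda)\le F(d,n)\,L^*
$$

for every finite dataset.

Hanneke et al. (2025a) showed that $F(d,n)=\infty$ for $n<d$, that $F(d,d)=d+1$, and that $F(d,n)=1$ for $n\ge2d$. The upper bound at $n=d$ comes from volume sampling (Dereziński and Warmuth, 2017). Thus the whole passage from a loss of order $d$ to no loss takes place in the range $d<n<2d$. They posed the behavior in this range as an open problem (Hanneke et al., 2025b, Question 2).

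Zhang (2026) determined $F(d,2d-1)$ and further values in dimensions three and four. Using direct sums of simplices, that work also gave the lower bound

$$
F(d,d+k)\ge1+\Gamma_{d,k},\qquad 
\Gamma_{d,k}:=\max_{s>k}\ \max_{\substack{d_1+\dots+d_s=d\\ d_j\in\mathbb N}}\ \frac{s-k}{\sum_j 1/d_j},
\tag{1}
$$

and conjectured that equality holds for all $0<k<d$ (Conjecture 7.2). Liu and Wang (2026) subsequently obtained the exact value in the upper half of the range and in a further case in dimension five.

In all of these cases $d/k$ is bounded. Much less was known closer to the interpolation threshold $n=d$. Spectral sparsification gives $F(d,d+k)=O(d^2/k^2)$ (Batson et al., 2012; Boutsidis et al., 2013). To our knowledge, the best general upper bound was therefore of order $\min\{d,d^2/k^2\}$, whereas (1) is of order $d/k$. At $k=\sqrt d$ these differ by a factor of $\sqrt d$.

We make three contributions.

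1. We determine $F(d,d+k)$ within a factor of four for all $d,k\ge1$. The examples can be selected by Gaussian elimination.
2. We find the sharp leading constant, and so show that $F(d,d+k)/(1+\Gamma_{d,k})\to1$ whenever $d/k\to\infty$.
3. To obtain this constant, we reduce an arbitrary dataset to a weighted subsample whose residuals have nearly the same $\ell^1$ norm as those of a regular simplex, or smaller.

In particular, as $d/k\to\infty$,

$$
F(d,d+k)=\Big(\frac14+O\big(\log^{-1/15}(d/k)\big)\Big)\frac dk .
\tag{2}
$$

One example beyond the interpolation threshold therefore divides the worst-case ratio by four, asymptotically. We do not prove the conjectured identity for each finite pair $(d,k)$.

Positive spanning sets of gradients are central to the earlier work on this problem, and we claim no novelty for using a positive dependency to lower the dimension. The new ingredients are Lemmas 2, 6 and 7.

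## 2 The Optimal Order

### 2.1 Notation and definitions

Our arguments repeatedly restrict the parameter to affine subspaces, so we work with residual functions. Let $\mathcal A$ be an affine space of dimension $m$ with Euclidean direction space $W$. A *system* on $\mathcal A$ is a finite family of affine functions

$$
r_i(w+h)=r_i(w)-\langle x_i,h\rangle,\qquad w\in\mathcal A,\ h\in W,
$$

whose features $x_i\in W$ span $W$. Its loss is $L:=\sum_ir_i^2$, with minimum $L^*$. Restriction to an affine subspace gives another system, whose features are the orthogonal projections of the $x_i$. A *flat* is a nonempty intersection of some of the sets $\{r_i=0\}$, with $\mathcal A$ itself included.

A point is *$k$-reachable* if it is a limit of points, each of which is the unique minimizer of some $\sum_i\lambda_ir_i^2$ with $\lambda\ge0$ and $|\operatorname{supp}\lambda|\le m+k$. This property is unchanged by an invertible affine change of variables, or by multiplying the $r_i$ by nonzero constants. It is preserved when functions are added to the system.

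A dataset defines the system $r_i(w)=y_i-\langle x_i,w\rangle$ on the span of its features. Every $w_\lambda$ lies in this span, so a unique minimizer there equals $w_\lambda$. Hence a bound on the loss of some $k$-reachable point bounds $F(d,d+k)$, provided it is nondecreasing in the dimension.

A *dependency* is a vector $g$ with $\sum_ig_ix_i=0$. Equivalently, $\sum_ig_ir_i$ is constant. A set $S$ is a *positive circuit* if the dependencies supported in $S$ form a line, spanned by a vector that is positive on all of $S$. A single constant function counts as a positive circuit.

Every nonnegative dependency has a *circuit decomposition*

$$
g=\sum_Sg^S,
\tag{3}
$$

where $g^S\ge0$ is a dependency supported on the positive circuit $S$. This follows from Carathéodory elimination, also called recombination (Litterer and Lyons, 2012), and is recalled in Appendix A.

The letter $C$ denotes an absolute constant whose value may change between occurrences.

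### 2.2 Main results

There are two ways to lower the dimension. Interpolating an example uses one example and removes one dimension. Keeping a positive circuit uses one more example than the number of dimensions it removes, but leaves its residuals unchanged.

**Lemma 1 (Lifting).** *Consider a system on $\mathcal A$.*

*(a) A point that is $k$-reachable for the restriction to a flat is $k$-reachable on $\mathcal A$.*

*(b) Let $S$ be a positive circuit with $r_i(w_0)>0$ for $i\in S$. Then*

$$
\mathcal A_S:=\{w:r_i(w)=r_i(w_0)\text{ for all }i\in S\}
$$

*has codimension $|S|-1$. A point that is $(k-1)$-reachable on $\mathcal A_S$ is $k$-reachable on $\mathcal A$.*

The proof, in Appendix A, gives these examples much larger weights than the others. Once the extra examples are spent, the remaining ones must be interpolated. The next result bounds the cost of this by the sizes of the circuits, regardless of the dimension.

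**Lemma 2 (Affine majorant).** *Suppose that $r_i(w_0)>0$ for all $i$. Let $g$ be a dependency with all entries positive, decomposed as in (3), and put $\mu_S:=\sum_{i\in S}g_i^Sr_i(w_0)$. Then some $0$-reachable point $w$ satisfies*

$$
L(w)\le\sum_S\mu_S\sum_{i\in S}\frac{r_i(w_0)}{g_i}.
$$

*Proof.* Let $Q:=\{w:r_i(w)\ge0\text{ for all }i\}$. Since $\sum_ig_ir_i$ is constant and the features span $W$, this is a bounded polytope. The function $\sum_{i\in S}g_i^Sr_i$ is identically $\mu_S$, so $g_i^Sr_i\le\mu_S$ on $Q$. Therefore, on $Q$,

$$
L=\sum_S\sum_{i\in S}(g_i^Sr_i)\frac{r_i}{g_i}\le\sum_S\mu_S\sum_{i\in S}\frac{r_i}{g_i}.
\tag{4}
$$

The right side is affine, so at some vertex of $Q$ it is no larger than at $w_0$. A vertex is the unique common zero of $m$ of the $r_i$, and is thus $0$-reachable. ∎

At the least squares solution the residuals themselves form a dependency. With this choice of $g$, the inner sum in Lemma 2 is $|S|$. Large circuits remove many dimensions and small circuits are cheap to interpolate, which suggests the following procedure.

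> **Algorithm 1: Circuit selection**
>
> 1. Compute the minimizer $w_0$ of $L$, and set $t:=\lfloor m/(k+1)\rfloor$.
> 2. Restrict to the flat defined by the functions that vanish at $w_0$, and discard these functions. Change signs so that $g_i:=r_i(w_0)>0$ for the others.
> 3. Compute a circuit decomposition of $g$ on the current space.
> 4. If it contains a circuit with $|S|>t+1$, restrict to $\mathcal A_S$ and return to step 3.
> 5. Return a vertex of $Q$ at which the right side of (4) is no larger than at $w_0$.

The selected examples are a basis of those used in step 2, the circuits from step 4, and a basis of those vanishing at the final vertex. Step 5 only requires moving to successively smaller faces without increasing an affine function.

**Theorem 3 (Optimal order).** *For every $k\ge0$, a system of dimension $m$ has a $k$-reachable point with loss at most $(1+\lfloor m/(k+1)\rfloor)L^*$. Consequently,*

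$$
F(d,d+k)\le1+\Big\lfloor\frac d{k+1}\Big\rfloor .
$$

*Proof.* The normal equations say that $g$ is a dependency, and it remains one after each restriction. Each restriction in step 4 removes at least $t+1>m/(k+1)$ dimensions, so there are at most $k$ of them. By Lemma 1 the output is $k$-reachable. By Lemma 2 its loss is at most $\sum_S\mu_S|S|\le(t+1)\sum_ir_i(w_0)^2$. ∎

Taking $k=0$ and $k=d$ recovers both upper bounds of Hanneke et al. (2025a). In between, Theorem 3 is tight within a factor of four by the following result, which we reprove in Appendix A for completeness.

**Lemma 4 (Block lower bound; Zhang, 2026).** *Inequality (1) holds for $0<k<d$. In particular, $F(d,d+k)\ge\frac12+\frac d{4k}$ for all $d,k\ge1$.*

## 3 The Sharp Constant

### 3.1 Overview

We now remove the factor of four when $d/k$ is large.

**Theorem 5 (Main result).** *For all $d,k\ge1$ and $\eta\in(0,1)$,*

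$$
F(d,d+k)\le(1+\eta)\frac d{4k}+\exp(C\eta^{-15}).
$$

Choosing $\eta$ so that the last term equals $\sqrt{d/k}$, and using Lemma 4, gives (2).

The proof of Theorem 3 credits a retained circuit only for the dimensions it removes. In a direct sum of simplices it also removes its share of the loss. In a general dataset this share can be negligible, because the loss may be spread over far more than $d$ examples.

We handle this in three steps. Section 3.2 gives a bound with constant $1/4$ in terms of the $\ell^1$ norm of the residuals. Section 3.3 passes to a flat on which either Theorem 3 already suffices or the features are clustered. Section 3.4 uses the clusters to dominate the loss by that of a subsample with small $\ell^1$ norm.

### 3.2 Residuals with small $\ell^1$ norm

Deleting the $k$ largest entries of a vector $a$ leaves a squared Euclidean norm of at most $\|a\|_1^2/(4k)$ (Foucart and Rauhut, 2013, Theorem 2.5). The next lemma applies the same count to circuits.

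**Lemma 6 ($\ell^1$ bound).** *Let $\bar w$ be any point, and set $X:=\sum_i|r_i(\bar w)|$ and $\Lambda:=L(\bar w)$. For $k\ge1$ and $\varepsilon\in(0,1]$, some $k$-reachable point has loss at most*

$$
(1+10\varepsilon)^2\frac{X^2}{4k}+2^{1+1/\varepsilon}\Lambda .
$$

*Proof.* If $X=0$, then $\bar w$ is $0$-reachable. Otherwise let $w_0$ minimize the coercive function

$$
\Big(X+\sum_i|r_i(w)|\Big)\big(\Lambda+L(w)\big)^\varepsilon,
$$

and write $X_0:=\sum_i|r_i(w_0)|$ and $\Lambda_0:=L(w_0)$. The minimum is at most $2X(2\Lambda)^\varepsilon$, so

$$
X+X_0\le2^{1+\varepsilon}X\le2(1+\varepsilon)X,\qquad \Lambda_0\le2^{1+1/\varepsilon}\Lambda .
$$

As in step 2 of Algorithm 1, we may restrict to a flat and change signs so that all $r_i(w_0)>0$. The objective is then differentiable at $w_0$. Stationarity shows that

$$
g_i:=1+2\varepsilon\,\frac{X+X_0}{\Lambda+\Lambda_0}\,r_i(w_0)
$$

is a dependency. Give index $i$ the weight $a_i:=g_ir_i(w_0)$. Then $r_i(w_0)/g_i\le a_i$, and

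$$
A:=\sum_ia_i\le X_0+2\varepsilon(X+X_0)\le(1+10\varepsilon)X .
$$

Repeat the following $k$ times: choose a positive circuit $S$ of largest total weight, restrict to $\mathcal A_S$, and delete the functions in $S$. The deleted functions are constant on $\mathcal A_S$, so the remaining entries of $g$ still form a dependency. If no functions remain at some stage, the current space is $\{w_0\}$ and the claim follows from Lemma 1.

The largest circuit weight does not increase during this process. To see this, let $S'$ be a positive circuit after restricting to $\mathcal A_S$ and deleting $S$, with positive coefficients $\alpha_i$. Before the restriction, $-\sum_{i\in S'}\alpha_ix_i$ is a linear combination of the features in $S$. Adding a suitable multiple of the positive dependency on $S$ makes this combination nonnegative, with support a proper subset $S''$ of $S$. This gives a dependency that is positive on $S'\cup S''$. Any dependency on $S'\cup S''$ is a multiple of $\alpha$ on $S'$, and is determined by that multiple because the features in $S''$ are independent. Hence $S'\cup S''$ was a positive circuit, of weight at least that of $S'$.

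Let $v$ be the weight of the last circuit chosen. Every remaining circuit has weight at most $v$, and the remaining indices have total weight at most $A-kv$. Lemma 2 gives a point at which the remaining functions have loss at most

$$
v\sum_S\mu_S\le v(A-kv)\le\frac{A^2}{4k}.
$$

The deleted functions contribute at most $\Lambda_0$, and the point is $k$-reachable by Lemma 1. ∎

At the least squares solution, $X^2\le NL^*$. Lemma 6 therefore gives the desired constant when $N$ is close to $d$. It remains to remove the dependence on $N$.

### 3.3 Passing to a flat

Consider a system on $\mathbb R^d$, normalized so that

$$
\sum_ix_ix_i^\top=I,\qquad L^*=1 .
\tag{5}
$$

Let $\mathcal A$ be a flat of dimension $m\ge1$ with direction space $W$, and let $x_i^{\mathcal A}$ be the projection of $x_i$ onto $W$. Given $w\in\mathcal A$, change signs so that all $r_i(w)\ge0$, and set $\sigma:=\sqrt{L(w)/m}$. For the indices with $x_i^{\mathcal A}\ne0$, define

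$$
\ell_i:=\|x_i^{\mathcal A}\|^2,\qquad u_i:=\frac{x_i^{\mathcal A}}{\sqrt{\ell_i}},\qquad \delta_i:=\frac{r_i(w)}{\sigma\sqrt{\ell_i}},\qquad \rho_{ij}:=\langle u_i,u_j\rangle .
$$

Sums involving these quantities run over those indices. Here $\ell_i$ is a leverage score, and $\sigma\delta_i$ is the distance within $\mathcal A$ from $w$ to $\{r_i=0\}$. We have

$$
\sum_i\ell_iu_iu_i^\top=I_W,\qquad\sum_i\ell_i=m,\qquad\sum_j\ell_j\rho_{ij}^2=1,\qquad\sum_i\ell_i\delta_i^2\le m .
\tag{6}
$$

**Lemma 7 (Clustered flat).** *Let $0<\theta\le1/4$, $\varepsilon:=\theta^3$ and $M:=8\cdot4^{1/\varepsilon}$. Suppose that (5) holds and $d\ge M^2$. There are a flat $\mathcal A$ of dimension $m\ge M$ and a point $w\in\mathcal A$ with $L(w)\le4M$ for which one of the following holds.*

*(i) $mL(w)\le d/4$.*

*(ii) $mL(w)\le(1+4\varepsilon)d$, and there is a set of indices $\mathcal G$ with $\sum_{i\notin\mathcal G}\ell_i\le4\theta m$ such that, for all $i\in\mathcal G$,*

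$$
\delta_i^2\le1+\theta^2,\qquad\sum_{j:\ 1-\rho_{ij}^2\le\theta}\ell_j\ge1-104\,\theta .
$$

In case (ii), a typical feature and those nearly parallel to it carry almost a full dimension of leverage. The proof, in Appendix B, tracks the quantity $\sum_j|r_j(w)|\,\|x_j^{\mathcal A}\|$. Interpolating example $i$ shortens every feature correlated with $u_i$, and this yields a gain unless the correlations are concentrated near $\pm1$. We choose a flat on which no such gain is available.

### 3.4 A dominating subsample

One representative from each cluster nearly reproduces the quadratic part of the loss. The error has small trace, though possibly large operator norm, and a few more examples control it.

**Lemma 8 (Sparse domination).** *Let $0<\beta\le1/4$, and suppose that case (ii) of Lemma 7 holds with $\theta=\beta^5$. There are $c_i\ge0$ such that*

$$
\sum_ic_iu_iu_i^\top\succeq I_W,\qquad\sum_i\sqrt{c_i}\,\delta_i\le(1+C\beta)m,\qquad\sum_ic_i\delta_i^2\le\frac{Cm}\beta .
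$$

We prove this in Appendix C.

*Proof of Theorem 5.* The claimed bound is nondecreasing in $d$, so it suffices to treat a system on $\mathbb R^d$. Fix $0<\beta\le1/4$, and let $\theta=\beta^5$, $\varepsilon=\beta^{15}$ and $M=8\cdot4^{1/\varepsilon}$. If $L^*=0$ or $d<M^2$, Theorem 3 gives loss at most $e^{C/\varepsilon}L^*$. Otherwise, normalize as in (5) and take $(\mathcal A,w)$ from Lemma 7. By Lemma 1(a), we need only find a $k$-reachable point on $\mathcal A$.

In case (i), Theorem 3 on $\mathcal A$ gives loss at most

$$
\Big(1+\frac m{k+1}\Big)L(w)\le4M+\frac d{4k}.
$$

In case (ii), take $c$ from Lemma 8. Consider the system on $\mathcal A$ formed by $\tilde r_i:=\sqrt{c_i/\ell_i}\,r_i$ for $c_i>0$, so that

$$
\tilde r_i(w+h)=\sqrt{c_i}\,\big(\sigma\delta_i-\langle u_i,h\rangle\big).
$$

Its features span $W$, and its $k$-reachable points are $k$-reachable for the original system. Write $\tilde L$ for its loss. At $w$ it has

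$$
X^2\le(1+C\beta)\sigma^2m^2=(1+C\beta)\,mL(w)\le(1+C\beta)d,\qquad\Lambda\le\frac{C\sigma^2m}\beta\le\frac{CM}\beta .
$$

Lemma 6 gives a $k$-reachable point $w+h$ with

$$
\tilde L(w+h)\le(1+C\beta)\frac d{4k}+e^{C/\varepsilon}.
$$

By Lemma 8 and the triangle inequality,

$$
\|h\|\le\Big(\sum_ic_i\langle u_i,h\rangle^2\Big)^{1/2}\le\tilde L(w+h)^{1/2}+\Lambda^{1/2}.
$$

By (5), also $L(w+h)^{1/2}\le L(w)^{1/2}+\|h\|$. Hence

$$
L(w+h)\le(1+\beta)\tilde L(w+h)+\frac2\beta\big(\Lambda^{1/2}+L(w)^{1/2}\big)^2\le(1+C\beta)\frac d{4k}+e^{C/\varepsilon}.
$$

Taking $\beta$ to be a small constant multiple of $\eta$ completes the proof. ∎

## 4 Discussion

Our results give the price of a prescribed accuracy. When both $R$ and $d/R$ are large, $d+(1+o(1))\,d/(4R)$ weighted examples are necessary and sufficient to guarantee risk ratio $R$. Direct sums of simplices are asymptotically the hardest datasets.

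Whether $F(d,d+k)=1+\Gamma_{d,k}$ for every $0<k<d$ remains open. That identity would replace the error in (2) by a bounded additive term. Our argument passes through approximate clusters, so it does not give such precision.

There is also an algorithmic gap. Algorithm 1 uses only linear algebra. Lemma 6 uses a positive circuit of largest weight, and finding one includes the longest directed cycle problem. We do not know whether the constant $1/4$ can be attained in polynomial time.

Finally, Lemma 1 uses weights of very different sizes. The problem permits this, but it would be useful to know the risk ratio when the weights must be comparable.

## Appendix A. General facts

*Proof of (3).* Let $g\ge0$ be a nonzero dependency. Among the nonzero nonnegative dependencies supported in $\operatorname{supp}g$, take $\alpha$ with minimal support $S$. Suppose a dependency on $S$ were not proportional to $\alpha$. Adding a suitable multiple of it to $\alpha$ would give a nonzero nonnegative dependency with smaller support. Hence $S$ is a positive circuit. Subtract from $g$ the largest multiple of $\alpha$ that leaves it nonnegative, and repeat. The support shrinks at each step. ∎

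*Proof of Lemma 1.* In each case we construct a nonnegative combination $P$ of the $r_i^2$ whose set of minimizers is the subspace $\mathcal A'$ in question.

For (a), if $\mathcal A'$ has codimension $j$, let $P$ be the sum of the squares of $j$ functions that define it.

For (b), the features in $S$ have rank $|S|-1$, which gives the codimension. Let $\alpha$ be the positive dependency on $S$, and put $P:=\sum_{i\in S}\alpha_ir_i^2/r_i(w_0)$. Then

$$
P(w_0+h)=P(w_0)+\sum_{i\in S}\frac{\alpha_i}{r_i(w_0)}\langle x_i,h\rangle^2,
$$

so the set of minimizers is $\mathcal A_S$.

Now let $R$ be a nonnegative combination of the $r_i^2$ with a unique minimizer $w'$ on $\mathcal A'$. The Hessians of $P$ and $R$ have no common nonzero null vector. Thus $P+R$ is coercive, and $\tau P+R$ has a unique minimizer $w_\tau$ on $\mathcal A$ for every $\tau\ge1$. Since

$$
\tau\big(P(w_\tau)-\min P\big)+R(w_\tau)\le R(w'),
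$$

the points $w_\tau$ are bounded, and each of their limit points as $\tau\to\infty$ minimizes $R$ on $\mathcal A'$. Hence $w_\tau\to w'$. The number of functions in $P$ equals the codimension in (a), and exceeds it by one in (b). Taking closures proves both claims. ∎

*Proof of Lemma 4.* Split the coordinates into blocks of sizes $d_1,\dots,d_s$. On block $j$, with coordinates $h_1,\dots,h_{d_j}$, take the $d_j+1$ residual functions

$$
b_j(1-h_1),\ \dots,\ b_j(1-h_{d_j}),\quad b_j\Big(1+\sum_lh_l\Big),\qquad b_j^2:=\frac1{d_j(d_j+1)} .
$$

Their sum is constant, so their loss is minimized at $h=0$, where it equals $1/d_j$. Thus $L^*=\sum_j1/d_j$. Any $d_j$ of them have independent features. At their common zero the block has loss $b_j^2(d_j+1)^2=1/d_j+1$.

Choose $w^\circ$ outside all proper subspaces spanned by features, and define the dataset by substituting $h=w-\tau w^\circ$. If the selected features do not span $\mathbb R^d$, then $w_\lambda$ lies in one of these finitely many subspaces. Its loss then tends to infinity as $\tau\to\infty$, uniformly over such selections.

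If the selected features do span, each block contributes at least $d_j$ examples, so at most $k$ blocks contribute $d_j+1$. Each of the other blocks is interpolated and adds $1$ to the excess loss. Taking $\tau$ large proves (1).

If $2k\le d$, take $s=2k$ and every $d_j\ge\lfloor d/(2k)\rfloor$. This gives $\Gamma_{d,k}\ge\frac12\lfloor\frac d{2k}\rfloor\ge\frac d{4k}-\frac12$. If $2k>d$, the final claim follows from $F\ge1$. ∎

## Appendix B. The clustered flat

*Proof of Lemma 7.* For a flat $\mathcal A$ of dimension $m$ and a point $w\in\mathcal A$, abbreviate $L=L(w)$ and define

$$
Y:=\sum_i|r_i(w)|\,\|x_i^{\mathcal A}\|,\qquad G:=\sqrt{mL},\qquad J:=L^\varepsilon(G+Y).
$$

By Cauchy–Schwarz, $Y\le G$. Let $m_0:=\lceil d/M\rceil$, so that $M\le m_0\le2d/M$. Choose $(\mathcal A,w)$ to minimize $J$ among all pairs with $m\ge m_0$. A minimizer exists because there are finitely many flats and $L$ is coercive. Comparison with the least squares solution on $\mathbb R^d$ gives

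$$
L^\varepsilon(G+Y)\le2\sqrt d .
\tag{7}
$$

Since $L\ge1$, it follows that $L\le4d/m\le4M$.

Suppose first that $m=m_0$. If $L\ge4^{1/\varepsilon}$, then (7) gives $mL\le4dL^{-2\varepsilon}\le d/4$. Otherwise $mL\le(2d/M)4^{1/\varepsilon}=d/4$. In either case (i) holds. We now assume $m>m_0$ and prove (ii).

**Linearizing the objective.** The function

$$
(L,m,Y)\mapsto\varepsilon\log L+\log\big(\sqrt{mL}+Y\big)
$$

is concave, so it lies below its tangent plane at the chosen values. By minimality, every other admissible pair, with values $(L',m',Y')$, satisfies

$$
\kappa(L'-L)+(Y'-Y)+\frac\sigma2(m'-m)\ge0,
\tag{8}
$$

where

$$
\kappa:=\frac1{2\sigma}+\frac{\varepsilon(G+Y)}L\le\frac{1+4\varepsilon}{2\sigma}.
$$

Every $\delta_i$ is positive. Otherwise $w$ would lie in a flat of dimension $m-1$ inside $\mathcal A$, on which $J$ would be smaller.

For $h\in W$, we have $r_j(w+\sigma h)=\sigma\sqrt{\ell_j}\,(\delta_j-\langle u_j,h\rangle)$. Using $|a|=a+2(-a)_+$, we see that moving from $w$ to $w+\sigma h$ within $\mathcal A$ changes $\kappa L+Y$ by a linear function of $h$ plus

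$$
\kappa\sigma^2\|h\|^2+2\sigma\sum_j\ell_j\big(\langle u_j,h\rangle-\delta_j\big)_+ .
\tag{9}
$$

The sum vanishes near $h=0$, so (8) forces the linear function to be zero.

**Interpolating one example.** Take $h=\delta_iu_i$. The point $w+\sigma h$ lies in $\mathcal A':=\mathcal A\cap\{r_i=0\}$, which is an admissible flat of dimension $m-1$. Passing to $\mathcal A'$ multiplies $\|x_j^{\mathcal A}\|$ by $(1-\rho_{ij}^2)^{1/2}\le1-\rho_{ij}^2/2$. This lowers $Y$ by at least

$$
\frac\sigma2\sum_j\ell_j\rho_{ij}^2\,|\delta_j-\rho_{ij}\delta_i| .
$$

Combining this with (8) and (9), and dividing by $\sigma/2$, we obtain for every $i$

$$
\sum_j\ell_j\rho_{ij}^2\,|\delta_j-\rho_{ij}\delta_i|\le(1+4\varepsilon)\delta_i^2-1+4\sum_j\ell_j(\rho_{ij}\delta_i-\delta_j)_+ .
\tag{10}
$$

**The distances are nearly equal.** Let $\delta:=\min_i\delta_i$, which is at most $1$ by (6). At an index attaining this minimum, the last sum in (10) vanishes. Therefore

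$$
\delta^2\ge(1+4\varepsilon)^{-1}\ge1-4\varepsilon,
$$

and in particular $\delta\ge1/2$. Since $Y=\sigma\sum_i\ell_i\delta_i\ge\delta G$, inequality (7) gives

$$
mL=G^2\le\frac{4d}{(1+\delta)^2}\le\frac d{\delta^2}\le(1+4\varepsilon)d .
$$

By (6), $\sum_i\ell_i(\delta_i^2-\delta^2)\le4\varepsilon m$. Define

$$
\mathcal G:=\{i:\delta_i^2-\delta^2\le\theta^2\}.
$$

Markov's inequality gives $\sum_{i\notin\mathcal G}\ell_i\le4\varepsilon m/\theta^2=4\theta m$. For $i\in\mathcal G$, we have $\delta_i^2\le1+\theta^2$ and $\delta_i\le\delta+\theta^2\le2\delta$.

**The features are clustered.** Fix $i\in\mathcal G$. If $\rho_{ij}\delta_i>\delta_j$, then $\rho_{ij}>1/2$ and $\rho_{ij}\delta_i-\delta_j\le\theta^2$. Hence $(\rho_{ij}\delta_i-\delta_j)_+\le4\theta^2\rho_{ij}^2$ for all $j$. By (6), the right side of (10) is at most

$$
(1+4\varepsilon)(1+\theta^2)-1+16\theta^2\le25\theta^2 .
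$$

On the left side,

$$
|\delta_j-\rho_{ij}\delta_i|\ge\delta(1-|\rho_{ij}|)-\theta^2\ge\tfrac14(1-\rho_{ij}^2)-\theta^2 .
$$

It follows that $\sum_j\ell_j\rho_{ij}^2(1-\rho_{ij}^2)\le104\,\theta^2$. The indices with $1-\rho_{ij}^2>\theta$ therefore contribute at most $104\,\theta$ to the sum $\sum_j\ell_j\rho_{ij}^2=1$. Since $\rho_{ij}^2\le1$, the other indices have total leverage at least $1-104\,\theta$. ∎

## Appendix C. Sparse domination

We need a one-sided sparsification result in which the number of terms is governed by a trace. Its proof is the lower barrier argument of Batson et al. (2012), with a budget on the weights. See Cohen et al. (2016) for related two-sided bounds.

**Lemma 9 (Lower sparsifier).** *Let $H=\sum_j\ell_jz_jz_j^\top$ with $\ell_j>0$. Let $b_j>0$, and set $B:=\sum_j\ell_jb_j^2$. For every integer $K\ge1$, there is a list $\mathcal J$ of $3K$ indices, possibly with repetitions, such that*

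$$
H\preceq\frac{\operatorname{tr}H}K\,I+\frac BK\sum_{j\in\mathcal J}\frac{z_jz_j^\top}{b_j^2}.
$$

*Proof.* We may assume $H\ne0$. For $T\succ0$, let $\Phi(T):=\operatorname{tr}(HT^{-1})$. We claim that if $\Phi(T)\le K$, then for some $j$ the matrix

$$
T-\frac H{3K}+\gamma_jz_jz_j^\top,\qquad\gamma_j:=\frac B{Kb_j^2},
$$

is positive definite and has potential $\Phi$ at most $K$. Applying this claim $3K$ times, starting from $T=(\operatorname{tr}H/K)I$, proves the lemma.

Since $\Phi(T)\le K$, we have $H\preceq KT$. Hence $U:=T-H/(3K)\succeq\frac23T$, and $\Phi(U)\le3K/2$. Put $Z:=\operatorname{tr}(HU^{-1}HU^{-1})>0$. As $T^{-1}\preceq U^{-1}$,

$$
\Phi(U)-\Phi(T)=\frac{\operatorname{tr}(HU^{-1}HT^{-1})}{3K}\le\frac Z{3K}.
$$

Let $p_j:=z_j^\top U^{-1}HU^{-1}z_j$ and $q_j:=z_j^\top U^{-1}z_j$. Then

$$
\sum_j\ell_j\Big(\frac{3Kp_j}Z-q_j\Big)=3K-\Phi(U)\ge K=\sum_j\frac{\ell_j}{\gamma_j},
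$$

so some $j$ has $3Kp_j/Z\ge q_j+1/\gamma_j$. For this index, the Sherman–Morrison formula gives

$$
\Phi(U+\gamma_jz_jz_j^\top)=\Phi(U)-\frac{p_j}{q_j+1/\gamma_j}\le\Phi(U)-\frac Z{3K}\le K. \qquad\blacksquare
$$

*Proof of Lemma 8.* **Representatives.** The quantity

$$
(1-\rho_{ij}^2)^{1/2}=\|u_iu_i^\top-u_ju_j^\top\|_{\mathrm{op}}
$$

is a pseudometric on the indices. Let $\mathcal R\subseteq\mathcal G$ be a maximal set with pairwise distances greater than $2\sqrt\theta$. The closed balls of radius $\sqrt\theta$ about its members are disjoint, and each has leverage at least $1-104\theta$. Since $\theta=\beta^5$ and $\beta\le1/4$,

$$
|\mathcal R|\le\frac m{1-104\theta}\le(1+\beta)m .
$$

Assign each $j\in\mathcal G$ to some $\pi(j)\in\mathcal R$ within distance $2\sqrt\theta$. Set $z_j:=u_j\pm u_{\pi(j)}$, with the sign chosen so that

$$
\|z_j\|^2=2\big(1-|\rho_{j\pi(j)}|\big)\le8\theta .
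$$

For $j\notin\mathcal G$, set $z_j:=u_j$. The matrix $H:=\sum_j\ell_jz_jz_j^\top$ then has $\operatorname{tr}H\le12\theta m$.

For $i\in\mathcal R$, let $\nu_i:=\sum_{\pi(j)=i}\ell_j$, so that $\sum_i\nu_i\le m$. By (6) and the triangle inequality, every $h\in W$ satisfies

$$
\|h\|\le\Big(\sum_{i\in\mathcal R}\nu_i\langle u_i,h\rangle^2\Big)^{1/2}+(h^\top Hh)^{1/2}.
$$

Squaring gives

$$
I_W\preceq(1+\beta)\sum_{i\in\mathcal R}\nu_iu_iu_i^\top+\frac2\beta H .
\tag{11}
$$

**The remainder.** Apply Lemma 9 on $W$, with $b_j^2:=2+\delta_j^2$ and $K:=\lceil12\beta^3m\rceil$. Then $B\le3m$ and $\operatorname{tr}H/K\le\beta^2$. Also $K\le24\beta^3m$, because $m\ge M\ge\beta^{-3}$. Substitute the result into (11) and use $z_jz_j^\top\preceq2u_ju_j^\top+2u_{\pi(j)}u_{\pi(j)}^\top$. We obtain

$$
(1-2\beta)I_W\preceq(1+\beta)\sum_{i\in\mathcal R}\nu_iu_iu_i^\top+\frac{4B}{\beta K}\sum_{j\in\mathcal J}\frac{u_ju_j^\top+u_{\pi(j)}u_{\pi(j)}^\top}{b_j^2},
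\tag{12}
$$

where terms involving $\pi(j)$ are omitted for $j\notin\mathcal G$. Define $c_i$ by collecting the coefficients with index $i$ on the right and dividing by $1-2\beta$. The first assertion of the lemma follows.

**The size of the weights.** We have $\delta_j\le b_j$ for all $j$, and $\delta_{\pi(j)}\le\sqrt2\le b_j$ for $j\in\mathcal G$. Thus each of the at most $6K$ terms in the second sum of (12) has its coefficient times $\delta^2$ at most $4B/(\beta K)$, where $\delta$ is taken at the index of that term. By subadditivity of the square root and Cauchy–Schwarz,

$$
\sqrt{1-2\beta}\,\sum_i\sqrt{c_i}\,\delta_i\le\sqrt{(1+\beta)(1+\theta^2)\,|\mathcal R|\,m}+12\sqrt{KB/\beta}\le(1+C\beta)m .
$$

Similarly,

$$
(1-2\beta)\sum_ic_i\delta_i^2\le(1+\beta)(1+\theta^2)m+\frac{24B}\beta\le\frac{Cm}\beta .
$$

Since $\beta\le1/4$, the two remaining assertions follow. ∎
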